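# Multilevel Group Testing via Depth-First Search: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multilevel group testing, K of n items are defective, and each test reports the number of defective items in a pool, truncated at L. Abdalla, Reisizadeh and Pedarsani state that $6C(\epsilon,L)K\log n$ non-adaptive tests suffice to find $(1-\epsilon)K$ defective items with probability $1-\mathcal O(K/n^2)$, in time $\mathcal O(K\log n)$. We give a short proof of this guarantee, using a known prefix-hashing design in place of their sparse-graph design. For every $L\ge1$ and every fixed set of at most K defective items, a random design with at most $6K\log_2 n$ tests recovers the set exactly with probability $1-\mathcal O(K/n^2)$. Given the stored design, decoding takes $\mathcal O(K\log n)$ word operations. The proof reduces both correctness and running time to one sequence of independent coin flips, and needs only Hoeffding's inequality and a union bound.**

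## I. Introduction

Group testing, which goes back to Dorfman [2], asks for the $K$ defective members of a population of $n$ items, using tests that reveal whether a pool contains any of them. In the multilevel version, a test counts the defective items in its pool up to a ceiling $L$. A good scheme uses few tests and decodes their results quickly.

The main theorem of Abdalla, Reisizadeh and Pedarsani [1] addresses both goals, for recovery of all but an $\epsilon$ fraction of the defective items. Its proof uses a signature matrix, a peeling decoder, a Poisson limit, density evolution and a numerical optimization. This paper obtains the guarantee with none of these.

### A. Our Contributions

We prove the guarantee of [1, Theorem 2] with $C(\epsilon,L)=1$ and with exact recovery, for all $K$ and $L$. As in [1], the defective set is fixed and the design is random. Nothing is lost in the constant: for every $L$ and every $\epsilon<3/4$, a design whose density evolution in [1] reaches $\epsilon$ has $C(\epsilon,L)>1$.

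We treat the theorem as an achievability result and use a different algorithm. Some change is unavoidable if all $K$ are to be covered, because the design of [1] does not have the stated failure probability when $K\ge2$ is fixed (Section III).

The proof rests on the inequality $8<9$. The decoder searches a tree in which a node has at most 8 children, while a wrong node survives with probability at most $1/9$. The fates of the wrong nodes, in the order visited, are independent coin flips. The search is long only if there are too many heads, and it reports a wrong item only if there is a long run of heads.

### B. Related Work

The scheme of [1] extends SAFFRON [3]. The singleton-only variant of SAFFRON avoids peeling and is easy to analyze. However, it uses order $K\log K\log n$ tests for exact recovery. Its constant for partial recovery grows as $\epsilon\to0$, and for fixed $K\geq 2$ its failure probability does not decay with $n$.

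Our design is a variant of the concurrent codes of Baird, Bahn and Collins [4] (see also [5]). They append fixed check digits to a message, hash all its prefixes into one Bloom filter [6], and decode by tree search. We use an octal alphabet and two hashes per prefix.

In group testing, the closest work is fast binary splitting, due to Cheraghchi and Nakos [7] and to Price and Scarlett [8]. It already gives exact recovery with $\mathcal O(K\log n)$ tests and time, so these orders are not new. Its existing analyses proceed as follows.

- In [7], the possible search trees are counted with Catalan numbers. The resulting list of candidates is then reduced by further batches of tests.
- In [8], the running time is bounded through the total progeny formula for branching processes and sub-exponential concentration. A separate tail bound controls the surviving leaves, which a final batch of tests removes. The main theorem has failure probability $\mathcal O(K^{-c})$ for any constant $c$.
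- Wang, Gabrys and Guruswami [9] use iterated generating functions, Möbius transformations and the total progeny formula. For $K=n^\theta$ they need fewer tests than we do, with a failure bound that decays as a small power of $K$.

The proof below has one batch of tests. It needs no enumeration of trees, no branching process theory and no estimate of the number of surviving leaves. The method of reading a depth-first search as a sequence of independent bits comes from the work of Krivelevich and Sudakov on random graphs [10], who point to an earlier coupling of this kind by Benjamini and Schramm. Our contribution is to apply it to prefix hashing, with parameters that meet the test count and the failure probability of [1] simultaneously.

### C. Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. Outside the review in Section III, all constants hidden by $\mathcal O(\cdot)$ are absolute.

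The only outside result used is Hoeffding's inequality [11]: if $X_1,\dots,X_T$ are independent Bernoulli variables of mean $q$ and $s\ge0$, then

$$\Pr\Big(\sum_{j=1}^T X_j\ge qT+s\Big)\le e^{-2s^2/T}. \tag{1}$$

## II. Problem Statement

Let $n\ge2$, $1\le K\le n$ and $L\ge1$. An unknown set $S\subseteq[n]$ of at most $K$ items is defective. A design consists of pools $A_1,\dots,A_m\subseteq[n]$, all chosen before any result is seen. Test $t$ returns

$$y_t=\min\{|A_t\cap S|,\,L\}.$$

The decoder must find $S$ from the design and $\mathbf y=(y_1,\dots,y_m)$.

The set $S$ is arbitrary but fixed, and probabilities refer to the random design. Decoding time is measured in the word-RAM model, as in [8]. The design is stored in advance, and reading one stored index or one test result takes constant time.

## III. Review of the Sparse-Graph Guarantee

In [1], each item joins $d$ random bundles out of $M$, and each bundle comprises $6\log n$ tests. Decoding starts from bundles with exactly one defective item. It continues with bundles that hold at most $2L$ defective items, all but one of them already known. The result is stated as follows.

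**Theorem 1** ([1, Theorem 2]). *For an arbitrarily small constant $\epsilon>0$, there is a constant $C(\epsilon,L)$ such that this scheme, with $6C(\epsilon,L)K\log n$ tests, finds at least $(1-\epsilon)K$ of the $K$ defective items with probability $1-\mathcal O(K/n^2)$.*

The decoding time given in [1] is $\mathcal O(K\log n)$. The constant is $C(\epsilon,L)=M/K=d/\lambda$, where $\lambda=Kd/M$. The pair $(d,\lambda)$ is tuned numerically so that the density evolution recursion

$$p_0=1,\qquad p_{j+1}=\Big(1-e^{-\lambda}\sum_{i=0}^{2L-1}\frac{\lambda^i(1-p_j)^i}{i!}\Big)^{d-1} \tag{2}$$

descends to the error floor $\epsilon$.

That analysis takes $K$ large, and the design requires it. Indeed, fix $K\ge2$. With probability $\binom Md^{1-K}$, which does not depend on $n$, all defective items join the same bundles. No bundle then holds exactly one of them, and decoding cannot start.

This section serves only for comparison. The proof of Theorem 2 does not use it.

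## IV. Main Results

We first describe the algorithm and illustrate it with an example. We then prove the guarantee and compare constants.

### A. Depth-First Algorithm for Multilevel Group Testing

Set

$$D=\lfloor\log n\rfloor,\qquad h=\lceil\tfrac13\log n\rceil,\qquad m=6KD,\qquad T=7200KD.$$

Since $n<2^{D+1}\le8^D$, we have $1\le h\le D$.

**Labels.** The *label* of item $i$ is the $h$-digit octal expansion of $i-1$, followed by $D-h$ zeros. A *node* is a nonempty prefix of a label. With the empty word as root, the nodes form a tree. Every vertex has at most 8 children, and the leaves are the $n$ labels.

**Tests.** Each node draws two tests from $[m]$, all draws being uniform and independent. An item is placed in every test drawn by a prefix of its label. A node *passes* if both of its tests have nonzero results.

**Decoder.** Examine the children of the root in order. Whenever a node passes, examine its children in the same way before moving on. Report an item when its leaf is examined and passes. Halt when the search is complete or $T$ nodes have been examined, whichever comes first.

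**Definition 1.** A node is *true* if it is a prefix of the label of a defective item, and *false* otherwise.

There are at most $KD$ true nodes, and all of them pass. Let $X_j=1$ if the $j$th false node examined passes, and $X_j=0$ if it does not.

**Lemma 1.** *Condition on the draws of the true nodes. Then the bits $X_1,X_2,\dots$ can be extended to a sequence $X_1,\dots,X_T$ of independent Bernoulli variables with a common mean $q\le1/9$.*

*Proof:* A test has a nonzero result exactly when some true node drew it. So the conditioning fixes the set of nonzero tests, and they make up a fraction $\rho\le2KD/m=1/3$ of all tests. The draws of the false nodes remain uniform and independent. Hence false nodes pass independently, each with probability $q=\rho^2\le1/9$.

The bits $X_1,\dots,X_{j-1}$ determine which false node, if any, is examined next. That node has not been examined before, so it passes with conditional probability $q$. If there is no such node, let $X_j$ be a fresh Bernoulli variable of mean $q$. ■

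**Example 1.** Let $n=16$ and $K=1$, so that $D=4$, $h=2$ and $m=24$. Suppose the defective item has label `1200`. The true nodes are `1`, `12`, `120` and `1200`, and at most 8 of the 24 tests are nonzero. Suppose that `15` is the only false node that passes. The decoder examines

`0`, `1`, `10`, `11`, `12`, `120`, `1200`, `13`, `14`, `15`, `150`, `16`, `17`,

and reports only the defective item. The false nodes produce the bits $0,0,0,0,0,1,0,0,0$. To report the label `1500`, the decoder would have needed three consecutive ones, from `15`, `150` and `1500`.

### B. Analysis

**Theorem 2.** *Let $n\ge2$, $1\le K\le n$ and $L\ge1$, and fix $S\subseteq[n]$ with $|S|\le K$. The algorithm above uses at most $6K\log n$ tests. Given the stored design, it always halts within $\mathcal O(K\log n)$ word operations. It outputs exactly $S$ with probability $1-\mathcal O(K/n^2)$. In particular, it achieves the guarantee of Theorem 1 with $C(\epsilon,L)=1$ for all $\epsilon$ and $L$.*

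*Proof:* The number of tests is $6KD\le6K\log n$. There are at most $T$ examinations, each of constant cost, which gives the time bound.

Condition as in Lemma 1, and put $r=D-h+1$. We show that the output is $S$ whenever

(a) fewer than $890KD$ of the bits $X_1,\dots,X_T$ equal 1, and

(b) no $r$ consecutive bits all equal 1.

*Every defective item is reported.* Each examined node is a child of the root or of an examined node that passed. By (a), the number of examined nodes is at most

$$8\,(1+KD+890KD)<T.$$

So the search runs to completion. Since all true nodes pass, it reports every defective item.

*No other item is reported.* Let $i\notin S$. The first $h$ digits of a label determine its item. Hence the $r$ prefixes of the label of $i$ that have lengths $h,\dots,D$ are all false, and each but the last has the next as its only child. If $i$ were reported, the search would have examined these nodes consecutively and all would have passed. This contradicts (b).

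*Probability of (a) and (b).* We have $qT\le800KD$ and $r\le D$. By (1) with $s=90KD$, condition (a) fails with probability at most

$$e^{-9KD/4}\le9^{-KD}\le9^{-r}.$$

By a union bound over starting positions, (b) fails with probability at most $T\,9^{-r}$. These bounds hold for every value of the draws of the true nodes, so they hold unconditionally. Finally, $r>\frac23\log n-1$ and $\frac23\log9>2.1$. The failure probability is therefore at most

$$(T+1)\,9^{-r}\le\frac{9\,(T+1)}{n^{2.1}}=\mathcal O\Big(\frac{K\log n}{n^{2.1}}\Big)=\mathcal O\Big(\frac K{n^2}\Big).\qquad■$$

Table I sets the constant of Theorem 2 beside some of those in [1]. The smallest value tabulated there is 1.29.

| | $\epsilon=10^{-3}$ | $\epsilon=10^{-6}$ | $\epsilon=10^{-10}$ |
|---|---|---|---|
| [1], $L=1$ | 6.13 | 11.36 | 18.30 |
| [1], $L=2$ | 2.30 | 4.05 | 6.73 |
| [1], $L=3$ | 1.29 | 2.15 | 3.5 |
| Theorem 2, any $L$ | 1 | 1 | 1 |

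TABLE I: The factor $C$ in the test count $6CK\log n$.

The comparison also holds beyond the tabulated cases, however large $L$ is.

**Lemma 2.** *If $d/\lambda\le1$, then the recursion (2) satisfies $p_j\ge3/4$ for all $j$ and all $L$. Hence any pair $(d,\lambda)$ for which (2) descends to a floor $\epsilon<3/4$ has $d/\lambda>1$.*

*Proof:* We have $p_0=1$. Suppose that $p_j\ge3/4$. The sum in (2) is at most $e^{\lambda(1-p_j)}$, and $\lambda\ge d$. Bernoulli's inequality then gives

$$p_{j+1}\ge\big(1-e^{-\lambda p_j}\big)^{d-1}\ge1-(d-1)e^{-3d/4}.$$

Over real $d\geq 1$, the function $(d-1)e^{-3d/4}$ is largest at $d=7/3$, where it equals $\frac43e^{-7/4}<\frac14$. ■

## V. Conclusion

For any fixed set of at most $K$ defective items, $6K\log n$ random non-adaptive tests allow exact recovery with probability $1-\mathcal O(K/n^2)$, in $\mathcal O(K\log n)$ word operations. This follows from bounds on the sum and on the longest run of one Bernoulli sequence. The decoder only asks whether a result is zero, so the guarantee of [1] does not require the extra levels. We have not optimized the cutoff $T$ or the storage. The design occupies $\mathcal O(n\log n)$ words, compared with $\mathcal O(dn)$ for the sparse-graph design.

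## References

[1] P. Abdalla, A. Reisizadeh, and R. Pedarsani, "Multilevel group testing via sparse-graph codes," in *Asilomar Conference on Signals, Systems, and Computers*, 2017.

[2] R. Dorfman, "The detection of defective members of large populations," *Annals of Mathematical Statistics*, vol. 14, no. 4, pp. 436–440, 1943.

[3] K. Lee, R. Pedarsani, and K. Ramchandran, "SAFFRON: A fast, efficient, and robust framework for group testing based on sparse-graph codes," in *IEEE ISIT*, 2016. arXiv:1508.04485.

[4] L. C. Baird III, W. L. Bahn, and M. D. Collins, "Jam-resistant communication without shared secrets through the use of concurrent codes," technical report, U.S. Air Force Academy, 2007.

[5] D. M. Benton, "Concurrent codes: A holographic-type encoding robust against noise and loss," arXiv:1504.04263, 2015.

[6] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Communications of the ACM*, vol. 13, no. 7, pp. 422–426, 1970.

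[7] M. Cheraghchi and V. Nakos, "Combinatorial group testing and sparse recovery schemes with near-optimal decoding time," in *IEEE FOCS*, 2020, pp. 1203–1213. arXiv:2006.08420.

[8] E. Price and J. Scarlett, "A fast binary splitting approach to non-adaptive group testing," in *APPROX/RANDOM*, 2020, pp. 13:1–13:20. arXiv:2006.10268.

[9] H.-P. Wang, R. Gabrys, and V. Guruswami, "Quickly-decodable group testing with fewer tests: Price–Scarlett and Cheraghchi–Nakos's nonadaptive splitting with explicit scalars," arXiv:2405.16370, 2024.

[10] M. Krivelevich and B. Sudakov, "The phase transition in random graphs: A simple proof," *Random Structures & Algorithms*, vol. 43, no. 2, pp. 131–138, 2013. arXiv:1201.6529.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
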